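# Topology Switching Against Zero-Dynamics Attacks: A Counterexample and a Short Proof for Monotone or Generic Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mao, Akyol and Zhang state that topology switching detects every zero-dynamics attack (ZDA) on an undirected second-order multi-agent system exactly when each component of the union difference graph contains a monitored agent. This theorem cannot be proved at full strength, because its "if" part is false, even for two unit-weight paths on four agents. We give a short proof of a corrected theorem. As in the original proof, detection first means that no single attack policy is feasible for all topologies. The graph condition is always necessary. It is sufficient when no switch both raises and lowers weights, and also for almost all weights with prescribed graphs and difference graphs. For connected topologies and almost all such weights, it further guarantees that every nonzero real exponential attack appears in the observer's detection signal within one round of switching.

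**Index Terms.** Multi-agent system, topology switching, zero-dynamics attack, signed Laplacian, generic detectability.

## I. Introduction

In [1], Mao, Akyol and Zhang ask which topologies a network should alternate among to expose a zero-dynamics attack (ZDA) whose starting time and target agents are unknown. Their main result, [1, Theorem 1], answers in terms of the graph of links whose weights vary: detection is possible if and only if every component of this graph contains a monitored agent. The result underlies their detection algorithm [1, Theorem 3] and is restated without proof in [2]. We know of no other proof or earlier correction.

A ZDA drives the state along a direction that the sensors do not see. Pasqualetti et al. [3] characterized such attacks for fixed systems, and Teixeira et al. [4] proposed revealing them by altering the system. After [1], Mao et al. [5] treated attackers who pause, resume or corrupt links, and Bahrami and Jafarnejadsani [6] combined switching with local observers. Both of these later works use a damped protocol.

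The proof in [1] identifies the common kernel of the differences of the Laplacians with the kernel of one ordinary Laplacian, at [1, (30)]. However, a difference of Laplacians can have weights of both signs, and such a matrix can have a larger kernel [7], [8]. We show that this invalidates the statement as well as the proof. **We therefore do not prove the theorem as printed.** We prove its necessity part in full and its sufficiency part in the cases of Table I.

**Table I. Does the graph condition rule out an attack policy common to all topologies?**

| Topology set | Answer | Location |
|---|---|---|
| Arbitrary | No | Section VI-A |
| Monotone (no switch both raises and lowers weights) | Yes | Theorem 1 |
| Almost all weights with given graphs and difference graphs | Yes | Theorem 1 |
| Arbitrary, after adding the entrywise maximum topology | Yes | Corollary 1 |
| Union difference graph is a forest | Yes | Proposition 1 |

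This paper makes three contributions.

- We prove the corrected theorem from an indicator vector and a sum of squares. The subtraction of attack equations in Lemma 1 is taken from [1]. The matrix pencils, convex combinations, case analysis and connectivity assumption of that proof are not needed.
- We show that, when each topology is observable from the monitored agents, the absence of a common attack policy forces a nonzero detection signal. This implication is not proved in [1], and it can fail without observability.
- We give exact counterexamples, one of which meets every hypothesis of the algorithm in [1].

Sections II and III set up the model and the problem. Section IV proves the corrected theorem, and Section V treats the observer. Section VI contains the counterexamples, and Section VII concludes.

## II. Preliminaries

### A. Notation

The agents form the set $\mathbb V=\{1,\dots,n\}$, and $\mathbb M\subseteq\mathbb V$ is the nonempty set of monitored agents. The matrix $C$ selects the coordinates in $\mathbb M$. We write $\mathbf 1$ for the all-ones vector and $\mathbf e_i$ for the $i$th standard basis vector.

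For a real symmetric matrix $b$ with zero diagonal, define $\mathcal L(b)$ by $(\mathcal L(b)p)_i=\sum_j b_{ij}(p_i-p_j)$. This matrix is symmetric and linear in $b$. Whatever the signs of the weights,

$$
p^\top\mathcal L(b)p=\sum_{i<j}b_{ij}(p_i-p_j)^2. \tag{1}
$$

A *topology set* is a finite family $\mathfrak S$ of such matrices $a^1,a^2,\dots$ with nonnegative entries. We identify its members with their indices. Topology $r$ has Laplacian $\mathcal L_r=\mathcal L(a^r)$ and graph $\mathrm G_r$, whose edges are the pairs with $a^r_{ij}>0$.

A Laplacian $\mathcal L$ is *observable from* $\mathbb M$ if $C\mathcal L^ku=0$ for all $k\ge0$ implies $u=0$. The vectors satisfying these equations form an invariant subspace. Hence observability holds exactly when no eigenvector of $\mathcal L$ lies in $\ker C$.

### B. Attack Model

The switching signal $\sigma:[0,\infty)\to\mathfrak S$ depends only on time. It is right-continuous, has finitely many switches on bounded intervals, and activates each topology at arbitrarily late times. The nominal and attacked positions obey

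$$
\ddot x=-\mathcal L_{\sigma(t)}x,\qquad \ddot{\tilde x}=-\mathcal L_{\sigma(t)}\tilde x+f(t), \tag{2}
$$

with outputs $Cx$ and $C\tilde x$. Positions and velocities are real and continuous. The attack signal is

$$
f(t)=\begin{cases}0,&t<\rho,\\ e^{\eta(t-\rho)}g,&t\ge\rho,\end{cases} \tag{3}
$$

where $\rho\ge0$ and $0\ne g\in\mathbb R^n$. The support of $g$ is the set of misbehaving agents. Neither this set nor $\rho$ is restricted, since the defender knows neither. The attacker also chooses the initial data of the deviation $\xi=\tilde x-x$, which satisfies

$$
\ddot\xi=-\mathcal L_{\sigma(t)}\xi+f(t). \tag{4}
$$

The following is the attack policy of [1], written in second-order form.

**Definition 1.** The attack is a *ZDA* if $C\xi=0$ on $[0,\rho]$ and the vector $p=\xi(\rho)$ satisfies

$$
\dot\xi(\rho)=\eta p,\qquad(\mathcal L_r+\eta^2I)p=g \tag{5}
$$

for $r=\sigma(\rho)$.

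Since $g\neq0$, we have $p\ne0$, so the first equation forces $\eta$ to be real. We take $\eta\in\mathbb R$ throughout.

## III. Problem Formulation

### A. Meaning of Detection

**Definition 2.** A ZDA is *persistent* if (5) holds for every $r\in\mathfrak S$.

In the proof of [1, Theorem 1], detectability means that no persistent ZDA exists; see [1, (24)]. Section IV uses this meaning.

A persistent ZDA gives $\xi(t)=e^{\eta(t-\rho)}p$ for all $t\ge\rho$, so it never changes the output. Requiring every ZDA to produce a visible signal is therefore a stronger demand, which we study in Section V.

### B. The Graph Condition

The *union difference graph* $\mathrm G_{\rm diff}$ has vertex set $\mathbb V$. A pair $\{i,j\}$ is an edge when $a^r_{ij}\ne a^s_{ij}$ for some $r,s\in\mathfrak S$. Theorem 1 of [1] asserts that detectability is equivalent to the following condition:

$$
\text{every component of }\mathrm G_{\rm diff}\text{ meets }\mathbb M. \tag{6}
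$$

Isolated vertices count as components.

### C. Classes of Topology Sets

**Definition 3.** Topologies $r$ and $s$ are *comparable* if $a^r-a^s$ is entrywise nonnegative or entrywise nonpositive. The set $\mathfrak S$ is *monotone* if all its members can be listed, with repetitions allowed, so that consecutive ones are comparable.

This covers any schedule in which each switch only adds links or only removes links. The direction may differ from one switch to the next.

**Definition 4.** Let $\mathcal B$ be the vector space of families $b=(b^r)_{r\in\mathfrak S}$ of real symmetric matrices such that

$$
a^r_{ij}=0\ \Rightarrow\ b^r_{ij}=0,\qquad a^r_{ij}=a^s_{ij}\ \Rightarrow\ b^r_{ij}=b^s_{ij}. \tag{7}
$$

A *reweighting* of $\mathfrak S$ is a nonnegative $b\in\mathcal B$ for which both implications are equivalences.

Thus a reweighting preserves each graph $\mathrm G_r$ and the set of links on which any two topologies differ. The reweightings form an open subset of $\mathcal B$ that contains $a$. "Almost every" refers to Lebesgue measure on $\mathcal B$. As is usual in structural control theory [9], we use the fact that a nonzero polynomial vanishes only on a null set.

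## IV. Detectability of Zero-Dynamics Attack

Define the subspace

$$
\mathcal W=\{p\in\ker C:\ \mathcal L_rp=\mathcal L_sp\ \text{ for all }r,s\in\mathfrak S\}. \tag{8}
$$

**Lemma 1.** A persistent ZDA exists if and only if $\mathcal W\ne\{0\}$. In that case, one exists with $\rho=0$ for each real $\eta\ne0$.

*Proof.* For a persistent ZDA, subtracting (5) for $r$ and $s$ shows that $0\neq p\in\mathcal W$.

Conversely, let $0\ne p\in\mathcal W$ and $\eta\ne0$. The vector $g=(\mathcal L_r+\eta^2I)p$ does not depend on $r$. It is nonzero because $p^\top g\ge\eta^2\|p\|^2$ by (1). Take $\rho=0$, $\xi(0)=p$ and $\dot\xi(0)=\eta p$. ∎

We now state the corrected theorem. The topologies need not be connected.

**Theorem 1.** Consider system (2) with any topology set $\mathfrak S$.

- i) If (6) fails, a persistent ZDA exists.
- ii) If (6) holds and $\mathfrak S$ is monotone, no persistent ZDA exists.
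- iii) If (6) holds, then for almost every reweighting of $\mathfrak S$ no persistent ZDA exists.

*Proof.* By Lemma 1, it suffices to decide whether $\mathcal W=\{0\}$.

**(Necessary Condition)** *Proof of i).* Let $p$ be the indicator vector of a component that misses $\mathbb M$. Then $Cp=0$, and $p_i=p_j$ whenever $a^r_{ij}\neq a^s_{ij}$. Hence $\mathcal L(a^r-a^s)p=0$ for all $r,s$, and $0\ne p\in\mathcal W$.

**(Sufficient Condition)** *Proof of ii).* Let $p\in\mathcal W$. For consecutive $r,s$ in the list of Definition 3, identity (1) gives

$$
\sum_{i<j}(a^r_{ij}-a^s_{ij})(p_i-p_j)^2=0. \tag{9}
$$

All terms have the same sign, so each is zero. Every edge of $\mathrm G_{\rm diff}$ changes weight at some step of the list. Thus $p$ is constant on each component, and (6) gives $p=0$.

*Proof of iii).* For $b\in\mathcal B$, define $\mathcal W(b)$ as in (8). It is the kernel of the positive semidefinite matrix

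$$
C^\top C+\sum_r\mathcal L(b^r-b^1)^2 .
$$

The determinant $F(b)$ of this matrix is a polynomial on $\mathcal B$. It is therefore enough to find one $b\in\mathcal B$, with entries of any sign, such that $\mathcal W(b)=\{0\}$. Take

$$
b^r_{ij}=(a^r_{ij}-a^1_{ij})^2-(a^1_{ij})^2, \tag{10}
$$

which satisfies (7). For $p\in\mathcal W(b)$ and every $r$, applying (1) to $b^r-b^1$ gives

$$
\sum_{i<j}(a^r_{ij}-a^1_{ij})^2(p_i-p_j)^2=0 .
$$

Each edge of $\mathrm G_{\rm diff}$ has $a^r_{ij}\ne a^1_{ij}$ for some $r$. Again $p$ is constant on each component, and (6) gives $p=0$. ∎

A defender who may add one topology recovers the equivalence for all weights.

**Corollary 1.** Enlarge any topology set by the topology $a^*_{ij}=\max_ra^r_{ij}$. This leaves $\mathrm G_{\rm diff}$ unchanged, and the enlarged set has no persistent ZDA if and only if (6) holds.

*Proof.* A weight that is constant over $\mathfrak S$ has the same value in $a^*$, so $\mathrm G_{\rm diff}$ is unchanged. The list $1,*,2,*,\dots$ shows that the enlarged set is monotone. Apply parts i) and ii) of Theorem 1. ∎

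The next result identifies when one monitored agent per component suffices regardless of the weights.

**Proposition 1.** Let $\mathrm H$ be a graph on $\mathbb V$ whose components all meet $\mathbb M$.

- i) If $\mathrm H$ is a forest, no topology set with $\mathrm G_{\rm diff}=\mathrm H$ has a persistent ZDA.
- ii) If $\mathrm H$ has a cycle and each component contains exactly one monitored agent, some pair of connected topologies with $\mathrm G_{\rm diff}=\mathrm H$ has a persistent ZDA.

*Proof.* See Appendix A. ∎

## V. Attack Detection by a Luenberger Observer

### A. Observer under Switching Topology

Let $\Phi$ and $\Theta$ be diagonal gain matrices whose entries vanish outside $\mathbb M$. The observer of [1] is

$$
\ddot{\hat x}=-\mathcal L_{\sigma(t)}\hat x+\Phi(\tilde x-\hat x)+\Theta(\dot{\tilde x}-\dot{\hat x}).
$$

Its error $\zeta=\tilde x-\hat x$ obeys

$$
\ddot\zeta=-(\mathcal L_{\sigma(t)}+\Phi)\zeta-\Theta\dot\zeta+f(t), \tag{11}
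$$

and the detection signal is $C\zeta$. The observer starts from the nominal state, so $\zeta$ and $\xi$ have the same initial data. On an interval where $C\zeta\equiv0$, the gain terms vanish and (11) reduces to (4).

The following classical damping argument will be used in Section VI.

**Proposition 2.** Let $\mathrm G_r$ be connected, let $0\ne\Phi\ge0$, and let $\Theta_{ii}>0$ for all $i\in\mathbb M$. Then

$$
\mathcal A_r=\begin{bmatrix}0&I\\-\mathcal L_r-\Phi&-\Theta\end{bmatrix}
$$

is Hurwitz if and only if $\mathcal L_r$ is observable from $\mathbb M$.

*Proof.* An eigenvalue $\lambda$ of $\mathcal A_r$ satisfies $(\lambda^2I+\lambda\Theta+\mathcal L_r+\Phi)u=0$ for some complex unit vector $u$. Hence $\lambda^2+\beta\lambda+\gamma=0$, where $\beta=u^*\Theta u\ge0$ and $\gamma=u^*(\mathcal L_r+\Phi)u>0$. If $\beta>0$, then $\operatorname{Re}\lambda<0$. If $\beta=0$, then $Cu=0$ and $\mathcal L_ru=-\lambda^2u$, so $\mathcal L_r$ is not observable.

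Conversely, an eigenvector of $\mathcal L_r$ in $\ker C$ with eigenvalue $\mu\geq0$ gives $\mathcal A_r$ the eigenvalue $\mathrm i\sqrt\mu$. ∎

### B. Detection within One Round

We need one known fact about Laplacians; see [10, Corollary 1] and the earlier leader–follower result [11].

**Lemma 2.** Every connected graph on $\mathbb V$ supports nonnegative weights whose Laplacian is observable from $\mathbb M$.

*Proof.* See Appendix B. ∎

**Theorem 2.** Consider the error system (11) with any gains.

- i) If $\mathcal W\ne\{0\}$, and in particular if (6) fails, some ZDA gives $C\zeta\equiv0$.
- ii) Suppose that $\mathcal W=\{0\}$ and every $\mathcal L_r$ is observable from $\mathbb M$. Take any signal (3) and any initial error. If every topology is active for a positive time in $[\rho,T]$, then $C\zeta\not\equiv0$ on $[\rho,T]$.
- iii) If (6) holds and every $\mathrm G_r$ is connected, then almost every reweighting has $\mathcal W=\{0\}$ and observable Laplacians, so that ii) applies.

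*Proof of i).* Lemma 1 with $\eta=1$ gives a ZDA with $\xi(t)=e^tp$ and $Cp=0$. This function also solves (11).

*Proof of ii).* Suppose that $C\zeta\equiv0$ on $[\rho,T]$, and put $u=\dot\zeta-\eta\zeta$. On an open subinterval where $\sigma=r$, the function $\zeta$ is smooth and $\dot f=\eta f$. Therefore

$$
\ddot u=-\mathcal L_ru,\qquad Cu=0 .
$$

Differentiating the second equation $2k$ times gives $C\mathcal L_r^ku=0$ for all $k$, so $u=0$. By continuity, $u=0$ on all of $[\rho,T]$.

Thus $\zeta(t)=e^{\eta(t-\rho)}p$ with $Cp=0$. Substituting into (11) gives $(\mathcal L_r+\eta^2I)p=g$ for every $r$. Hence $p\in\mathcal W=\{0\}$ and $g=0$, a contradiction.

*Proof of iii).* By the Cayley–Hamilton theorem, $\mathcal L(b^r)$ is observable exactly when

$$
F_r(b)=\det\sum_{k=0}^{n-1}\mathcal L(b^r)^kC^\top C\,\mathcal L(b^r)^k
$$

is nonzero. Let $c$ be the weights that Lemma 2 provides for $\mathrm G_r$. For each $s\in\mathfrak S$, put $b^s_{ij}=c_{ij}a^s_{ij}/a^r_{ij}$ on the edges of $\mathrm G_r$, and zero elsewhere. Then $b\in\mathcal B$ and $b^r=c$, so $F_r$ is a nonzero polynomial on $\mathcal B$. So is $F$, by the proof of Theorem 1. Hence $F\prod_rF_r\ne0$ almost everywhere. ∎

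**Remark 1.** Our results concern detection. Reweighting or adding a topology need not preserve the spectral condition [1, (17)], which is imposed there to obtain consensus.

In fact, for $n\ge2$, no switching signal makes the nominal system (2) reach consensus from every initial state. The subspace $\mathbf 1^\top x=\mathbf 1^\top\dot x=0$ is invariant, and the system matrix has trace zero on it. By Liouville's formula, the transition matrix on this subspace has determinant one, so it cannot tend to zero. Consequently [1, Theorem 3 iii)] also fails, with consensus defined as in [2, Definition 2].

## VI. Counterexamples

### A. An Undetectable Attack with Unit Weights

Let $n=4$ and $\mathbb M=\{1\}$. Take the unit-weight paths

$$
\mathrm G_1:\ 2-1-3-4,\qquad \mathrm G_2:\ 4-1-3-2 .
$$

The edges of $\mathrm G_{\rm diff}$ are $\{1,2\},\{2,3\},\{3,4\},\{4,1\}$. This graph is connected, so (6) holds. However, $p=(0,1,0,1)^\top$ satisfies

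$$
Cp=0,\qquad \mathcal L_1p=\mathcal L_2p=(-1,1,-1,1)^\top .
$$

With $\xi(0)=\dot\xi(0)=p$, the attack $f(t)=e^t(-1,2,-1,2)^\top$ produces $\xi(t)=e^tp$ under every switching signal. The deviation is unbounded and the output never changes. This disproves the sufficiency part of [1, Theorem 1] under either meaning of detection.

### B. An Undetectable Attack under the Switching Algorithm

Algorithm 2 of [1] has three further requirements:

- The ratios of the nonzero eigenvalues of each Laplacian have rational square roots.
- Some Laplacian has distinct eigenvalues.
- For some $P>0$, the matrix measures of the $\mathcal A_r$ in the $P$-norm have a negative average, weighted by dwell times.

These do not restore sufficiency. Let $n=3$, $w=(1,-1,0)^\top$ and $h=(1,1,-2)^\top$. For rational $q\in(0,1)$, put

$$
\mathcal L^{(q)}=3ww^\top+q^2hh^\top . \tag{12}
$$

This is the Laplacian of the triangle with $a_{12}=3-q^2$ and $a_{13}=a_{23}=2q^2$. Its eigenvalues are $0,6q^2,6$, with eigenvectors $\mathbf 1,h,w$. The first two requirements therefore hold.

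Let $\mathbb M=\{1\}$, with positive gains at agent 1, and let $\mathcal L_1=\mathcal L^{(1/2)}$. No eigenvector vanishes at agent 1. By Proposition 2, there is $P>0$ with $\mathcal A_1^\top P+P\mathcal A_1<0$. Take $\mathcal L_2=\mathcal L^{(q)}$ with a rational $q\ne1/2$ so close to $1/2$ that $\mathcal A_2$ satisfies the same inequality. Both matrix measures are then negative, so the third requirement holds for all dwell times.

All three weights change, so (6) holds. Yet $p=\mathbf 1-w=(0,2,1)^\top$ satisfies $Cp=0$ and $\mathcal L_1p=\mathcal L_2p=-6w$. By Theorem 2 i), some ZDA leaves the detection signal identically zero. This disproves [1, Theorem 3 i)].

**Remark 2.** The failure of [1, Theorem 1] does not depend on attacking a monitored agent or on starting at time zero. Use the same two triangles with $\mathbb M=\{3\}$, and take $p=w$, $\eta=1$ and $g=7w$. For any $\rho$, the unforced solution with $\xi(\rho)=\dot\xi(\rho)=w$ is a multiple of $w$ throughout $[0,\rho]$. This gives a persistent ZDA on agents 1 and 2 that starts at $\rho$.

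### C. The Role of Observability

Let $\mathbb M=\{3\}$, $\mathcal L_1=\mathcal L^{(1/2)}$, $\mathcal L_2=4\mathcal L_1$ and $\sigma(0)=1$. This set is monotone and satisfies (6), so it has no persistent ZDA.

Consider the ZDA with $\xi(0)=\dot\xi(0)=w$ and $f(t)=7e^tw$. Since $w$ is an eigenvector of both Laplacians and $Cw=0$, the error remains a multiple of $w$. Hence $C\zeta\equiv0$, and observability cannot be omitted from Theorem 2 ii).

Moreover, $\mathcal L_1$ has distinct eigenvalues, while $\mathcal A_1$ is not Hurwitz by Proposition 2. Thus the distinct-eigenvalue criterion of [1, Theorem 2] is not sufficient either.

## VII. Conclusion

The component condition of [1] is necessary for detection but is not sufficient for arbitrary weights. The exact condition for the absence of a persistent ZDA is $\mathcal W=\{0\}$. The component condition nevertheless remains a valid design rule in two senses:

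- It excludes persistent attacks for monotone sets, for forest difference graphs, for almost every reweighting, and for any set enlarged by its entrywise maximum.
- For connected topologies and almost every reweighting, it makes every attack of the form (3) visible within one round of switching.

Our results give no lower bound on the size of the detection signal. Such a bound would be needed to handle measurement noise.

## Appendix A: Proof of Proposition 1

The underlying distinction between trees and other graphs appears in [8]. The negative weight used in part ii) is the effective-resistance threshold of [7].

*Proof of i).* Let $p\in\mathcal W$ and let $\{i,j\}$ be an edge of $\mathrm H$. Choose $r,s$ so that $d=a^r-a^s$ has $d_{ij}\ne0$. Delete this edge, and sum the equations $(\mathcal L(d)p)_k=0$ over the vertices $k$ of the remaining tree that contains $i$. The terms from edges inside that tree cancel, leaving $d_{ij}(p_i-p_j)=0$. So $p$ is constant on each component, and $p=0$. Apply Lemma 1.

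*Proof of ii).* Let $\{i,j\}$ lie on a cycle, and let $\mathcal L_0$ be the unit-weight Laplacian of $\mathrm H$ with this edge deleted. The deletion does not change the components. Hence $z=\mathbf e_i-\mathbf e_j$ is orthogonal to $\ker\mathcal L_0$, and $\mathcal L_0p=z$ has a solution. Subtracting a constant on each component, we arrange that $Cp=0$.

Put $\delta=z^\top p=p^\top\mathcal L_0p$. This is positive because $\mathcal L_0$ is positive semidefinite and $\mathcal L_0p\neq0$. Let $d$ equal $-1/\delta$ on $\{i,j\}$, one on the other edges of $\mathrm H$, and zero elsewhere. Then

$$
\mathcal L(d)p=\mathcal L_0p-\delta^{-1}zz^\top p=0 .
$$

Set $a^1_{kl}=2/\delta$ for all $k\ne l$, and $a^2=a^1+d$. Both topologies are complete graphs with positive weights, their difference graph is $\mathrm H$, and $0\ne p\in\mathcal W$. Apply Lemma 1. ∎

## Appendix B: Proof of Lemma 2

We attach leaves with small weights, a device also used for generic Laplacian spectra in [12], [13].

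Fix $m\in\mathbb M$ and give weight zero to all edges outside a spanning tree. It suffices to show that every tree containing $m$ has positive weights for which no Laplacian eigenvector vanishes at $m$. We use induction on the number of vertices, the case of one vertex being clear.

Remove a leaf $\ell\ne m$, and let $\mathcal L'$ be a Laplacian of the remaining tree with the required property. Reattach $\ell$ with weight $1/k$. The resulting Laplacians converge to $\mathcal L'\oplus0$ as $k\to\infty$.

Suppose that each of them has a unit eigenvector vanishing at $m$. Such a vector is not constant, so its eigenvalue is nonzero and it is orthogonal to $\mathbf 1$. A subsequence converges to a unit eigenvector $(u',u_\ell)$ of $\mathcal L'\oplus0$ that vanishes at $m$ and is orthogonal to $\mathbf 1$. The choice of $\mathcal L'$ forces $u'=0$. Orthogonality then forces $u_\ell=0$, a contradiction. Hence some $k$ gives the required weights. ∎
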